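# An Airy Term in the Exact Minimax Rate for Regression with Slowly ρ-Mixing Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, the minimax risk for fixed design regression over the Hall–Kerkyacharian–Picard classes, in their usual parameter range, when the errors have a common normal law and satisfy $\rho(k)\le r(\log k)$. The envelope $r$ obeys a regularity condition that admits every negative power. The sample size is divided by a factor of order

$$\exp\Big\{\frac2\pi\int\arcsin\Big(r+\alpha\,(\pi^2rr'^2/2)^{1/3}\Big)\,du\Big\},$$

where the integral runs up to the logarithm of the optimal window length and $-\alpha$ is the first zero of the Airy function. One stationary Gaussian sequence forces this loss on every estimator. A block thresholded estimator tuned to $r$ attains the rate without stationarity or joint normality. For $\rho(k)\le b(1+\log k)^{-\beta}$, the rate for independent errors survives exactly when $\beta>1$, and the Airy term changes the order of the risk exactly when $\beta\le1/3$. For the same envelopes, we also find the exact order of the largest variance of a ρ-mixing sum.

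**Keywords:** Block thresholding; ρ-mixing; Minimax lower bound; Hankel operator; Airy function

## 1. Introduction

For a sequence $(\varepsilon_m)$ on a probability space $(\Omega,\mathcal F,P)$, let $\mathcal F_a^b$ be the σ-algebra generated by the $\varepsilon_m$ with $a\le m\le b$, and put

$$\rho(k)=\sup_m\ \sup\{|\mathrm{corr}(X,Y)|:\ X\in L^2(\mathcal F_1^m),\ Y\in L^2(\mathcal F_{m+k}^\infty)\}.$$

The sequence is ρ-mixing if $\rho(k)\to0$. We study the estimation of $g$ from

$$Y_m=g(m/n)+\varepsilon_m,\qquad m=1,\dots,n,\tag{1.1}$$

where each $\varepsilon_m$ is $N(0,\sigma^2)$. The function $g$ lies in a class $\mathcal H$ of curves which have smoothness $s_2$ apart from jumps, chirps and similar irregularities.

For independent errors, Hall, Kerkyacharian and Picard [7] showed that block thresholding attains the minimax rate $n^{-2s_2/(2s_2+1)}$ over $\mathcal H$. Cai [3] studied the choice of block length and threshold. Doosti and Niroumand [6] stated the same rate under $\sum\rho(k)<\infty$, with an argument based on Gaussian concentration. Other dependent models are treated in [4, 5, 11], and we take the idea of level dependent thresholds from [11]. We ask how far the condition of [6] can be relaxed, and what the exact rate is beyond that point.

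The answer depends on how large the variance of a ρ-mixing sum can be. In the stationary case it is $O(n)$ when $\sum\rho(2^i)<\infty$, by Ibragimov [10]. Peligrad [14] bounded it in general by

$$C_\eta\, n\exp\Big\{(1+\eta)\sum_{i\le\log_2n}\rho(2^i)\Big\},\qquad\eta>0.$$

Shao [16] has a nonstationary version with an unspecified constant in the exponent. Matsui [13] recently refined Peligrad's bound in order to dispense with $\eta$ for certain logarithmic rates. When $\rho(k)=r(\log k)$, the bounds of [13, 14] have leading exponent at least $(\log2)^{-1}\int_0^{\log n}r$.

The prediction theory of Helson and Szegő [9] suggests a smaller exponent. For $0<d<1/2$, the Gaussian sequence with spectral density $|1-e^{i\lambda}|^{-2d}$ has $\rho(k)=\sin\pi d$ at all lags, and its sums have variance of order $n^{1+2d}$. Using this relation separately at each scale leads to the guess $(2/\pi)\int_0^{\log n}\arcsin r$.

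For regular envelopes we find the exponent up to $O(1)$. The guess has this accuracy if and only if $\int^\infty(rr'^2)^{1/3}<\infty$. The missing term arises because a nearly extremal correlation must involve many scales at once, and the dependence weakens across those scales. Balancing these two effects is the ground state problem for the Airy operator.

Section 2 describes the estimator and the classes of functions and errors. Section 3 contains the results and their proofs.

## 2. Preliminaries

The letter $C$ denotes constants that do not depend on $n$, on $g$, or on the particular error sequence. We write $a\asymp b$ when $C^{-1}b\le a\le Cb$.

### 2.1. Wavelet Estimators

Let $I_{ij}=(j2^{-i},(j+1)2^{-i}]$ for $0\le j<2^i$. Let $\mathcal P_i$ be the space of functions that are polynomials of degree less than $N$ on each $I_{ij}$. In place of Coiflets we use Alpert's multiwavelets [1], which have $N$ vanishing moments and support $[0,1]$. Thus $\psi=(\psi^1,\dots,\psi^N)$ is an orthonormal basis of $\mathcal P_1\ominus\mathcal P_0$. The components of the functions $\psi_{ij}(x)=2^{i/2}\psi(2^ix-j)$ form an orthonormal basis of $\mathcal P_{i+1}\ominus\mathcal P_i$.

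Let $i_1$ be the largest integer with $2^{i_1}\le n/N$. Let $G\in\mathcal P_{i_1}$ interpolate the first $N$ observations in each $I_{i_1j}$. The Lagrange polynomials involved are bounded on these intervals by $(2N)^{N-1}$. Put $\hat\beta_{ij}=\int G\psi_{ij}\in\mathbb R^N$.

Take a block length $l=2^{i_0}$. At each level $i_0\le i<i_1$, divide the indices $j$ into consecutive blocks of length $l$, and write $\sum_{(ik)}$ for summation over the $k$th block. The estimator is

$$\hat g=\mathrm{Proj}_{\mathcal P_{i_0}}G+\sum_{i=i_0}^{i_1-1}\sum_k\Big(\sum_{(ik)}\hat\beta_{ij}\cdot\psi_{ij}\Big)\,I\Big(\sum_{(ik)}|\hat\beta_{ij}|^2>c\,l\,\sigma_i^2\Big).\tag{2.1}$$

The quantities $l$, $c$ and $\sigma_i$ are specified in Section 3.

### 2.2. The Class of Functions, $\mathcal H$

**Definition 2.1** ([7]). A measurable function $g$ on $[0,1]$ belongs to $\mathcal H=\mathcal H(s_1,s_2,\gamma,C_1,C_2,C_3,N,v)$ if, for every $i\ge0$, there is a set $S_i$ of at most $C_32^{i\gamma}$ integers with the following property. For each $j$, some polynomial of degree less than $N$ agrees with $g$ at $j2^{-i}$ and approximates it on $[j2^{-i},(j+v)2^{-i}]\cap[0,1]$ within

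$$e_{ij}=C_12^{-is_1}\quad(j\in S_i),\qquad e_{ij}=C_22^{-is_2}\quad(j\notin S_i).$$

All the parameters are fixed, with $C_1,C_2>0$ and $v\ge1$.

**Lemma 2.1.** *Let $g\in\mathcal H$, $g_n=EG$ and $\beta_{ij}=\int g_n\psi_{ij}$. Then*

$$|\beta_{ij}|^2\le C2^{-i}e_{ij}^2\quad(i<i_1),\qquad\|g_n-g\|_2^2\le C(n^{-2s_2}+n^{\gamma-1-2s_1}).$$

**Proof.** Interpolation is local, is bounded in the supremum norm, and reproduces polynomials of degree less than $N$. Hence, for $i\le i_1$, the function $g_n$ is within $Ce_{ij}$ of the approximating polynomial on $I_{ij}$. Vanishing moments give the first bound. Summing over the intervals of level $i_1$ gives the second. ∎

### 2.3. The Class of Errors

**Definition 2.2.** A *regular envelope* is a $C^2$ function $r:[0,\infty)\to(0,\infty)$, tending to zero, such that $D=-r'>0$ and

$$|r''(u)|\le CD(u)/u,\qquad r(u)\le Cu^{3/2}D(u)\qquad(u\ge1).$$

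A sequence is *dominated by $r$* if $\rho(k)\le r(\log k)$ for all $k\ge1$. The class $\mathcal E(r)$ consists of all such sequences with $N(0,\sigma^2)$ marginals.

Examples of regular envelopes are $b(1+u)^{-\beta}$ and $b\{\log(e+u)\}^{-\beta}$, for any $b,\beta>0$.

Let $-\alpha=-2.338\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$. Define

$$W=\Big(\frac{\pi^2r}{2D}\Big)^{1/3},\qquad r_*=r+\alpha DW,\qquad\text{so that}\quad DW=\frac{\pi^2r}{2W^2}=\Big(\frac{\pi^2rr'^2}{2}\Big)^{1/3}.\tag{2.2}$$

Put $V(t)=1$ for $0<t\le1$, and

$$V(t)=\exp\Big\{\frac2\pi\int_0^{\log t}\arcsin\big(\min\{r_*(u),\tfrac12\}\big)\,du\Big\},\qquad t>1.\tag{2.3}$$

**Lemma 2.2.** *For $u\ge1$ the logarithmic derivatives of $r$, $D$ and $W$ are $O(1/u)$, and*

$$C^{-1}u^{1/3}\le W(u)\le Cu^{1/2},\qquad r_*'=-D+O(D/W).$$

*Also $r_*\sim r$ at infinity. The function $V$ is nondecreasing, $V(t)t^{-1/3}$ is nonincreasing, and $V(t)=t^{o(1)}$.*

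**Proof.** By assumption $D'/D=O(1/u)$. Therefore $r(u)\ge\int_u^{2u}D\ge uD(u)/C$, so $r'/r=O(1/u)$. The remaining claims follow from Definition 2.2, (2.2) and (2.3). ∎

In particular, $D(u)$ exceeds a fixed negative power of $u$ for large $u$. Since $\int_0^\infty D<\infty$, replacing $r_*$ by $r_*+O(D)$ for large $u$ changes $V$ only by a bounded factor.

Finally, let $A(x)=0$ for $x\le0$. For $x>0$, let $A(x)$ be the positive multiple of $\mathrm{Ai}(x-\alpha)$ with $\int A^2=1$. Then $A$ is Lipschitz. On $(0,\infty)$ we have $A>0$ and $A''=(x-\alpha)A$, and $A$, $A'$, $A''$ are $O(e^{-x})$. Integration by parts gives

$$\int_0^\infty(A'^2+xA^2)\,dx=\alpha.\tag{2.4}$$

## 3. Main Results

Assume that $r$ is a regular envelope and that

$$0\le s_1\le s_2<N,\qquad s_2>0,\qquad0\le\gamma<\frac{2s_1+1}{2s_2+1}.$$

These assumptions are referred to as (C). Put $\kappa=2s_2/(2s_2+1)$ and $\kappa_1=1-\gamma/(2s_1+1)$, so that $\kappa<\kappa_1\le1$. Define $m_n$ and $\Delta_n$ by

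$$m_n^{2s_2+1}=n^{2s_2}V(m_n),\qquad\Delta_n=\Big(\frac{V(m_n)}n\Big)^{\kappa}=\Big(\frac{m_n}n\Big)^{2s_2}=\frac{V(m_n)}{m_n}.$$

By Lemma 2.2, $m_n$ is unique and equals $n^{\kappa+o(1)}$. In (2.1) take $\sigma_i^2=\sigma^2V(n2^{-i})/n$.

**Theorem 3.1.** *Under (C), the following hold for all large $n$.*

*(i) There is a stationary Gaussian sequence in $\mathcal E(r)$, not depending on $n$, under which every estimator $\tilde g$ satisfies*

$$\sup_{g\in\mathcal H}E\|\tilde g-g\|_2^2\ge C^{-1}\Delta_n.$$

*(ii) Fix $c\ge c_0$, where $c_0$ depends only on $r$ and $N$. Let $l\asymp n^\delta$ with $0<\delta<1-\kappa/\kappa_1$. Then*

$$\sup_{\varepsilon\in\mathcal E(r)}\ \sup_{g\in\mathcal H}E\|\hat g-g\|_2^2\le C\Delta_n.$$

*Over the jointly normal members of $\mathcal E(r)$, the same bound holds with $l\asymp(\log n)^2$.*

Thus the minimax risk has exact order $\Delta_n$. The main step is the following result.

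**Theorem 3.2.** *Let $r$ be a regular envelope.*

*(i) Every centered, square integrable sequence $(\xi_j)$ dominated by $r$, stationary or not, satisfies*

$$E\Big(\sum_{j=1}^n\xi_j\Big)^2\le CV(n)\sum_{j=1}^nE\xi_j^2,$$

*where $C$ depends only on $r$.*

*(ii) Some stationary Gaussian sequence dominated by $r$ has spectral density $f(\lambda)\asymp V(1/|\lambda|)$ for $0<|\lambda|\le\pi$. Its partial sums have variance of order $nV(n)$.*

**Corollary 3.1.** *Under (C), $\Delta_n\asymp n^{-\kappa}$ if and only if $\int_0^\infty r<\infty$. Let $V_0$ and $\Delta_n^0$ be obtained by replacing $\alpha$ with $0$. If $\int_0^\infty(rr'^2)^{1/3}<\infty$, then $V\asymp V_0$ and $\Delta_n\asymp\Delta_n^0$. Otherwise $\Delta_n/\Delta_n^0\to\infty$ and*

$$\log\frac{V(t)}{V_0(t)}\sim\alpha\Big(\frac4\pi\Big)^{1/3}\int_0^{\log t}(rr'^2)^{1/3}\,du.$$

**Proof.** The first claim follows from $r_*\sim r$. The claims about $V/V_0$ follow from (2.2) and (2.3). Let $m_n^0$ correspond to $V_0$. Then $m_n\ge m_n^0$, so $\Delta_n/\Delta_n^0\ge\{V(m_n^0)/V_0(m_n^0)\}^\kappa$. If $V\le CV_0$, then $m_n\le Cm_n^0$, because $V_0(t)t^{-1/3}$ is nonincreasing. ∎

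For $r(u)=b(1+u)^{-\beta}$, expanding the arcsine gives the following values.

| Range | $\log V(e^u)$, up to $O(1)$ |
|---|---|
| $\beta>1$ | $0$ |
| $\beta=1$ | $\frac{2b}{\pi}\log u$ |
| $\frac13<\beta<1$ | $\frac{2b}{\pi(1-\beta)}u^{1-\beta}$ |
| $\beta=\frac13$ | $\frac{3b}{\pi}u^{2/3}+\big\{\frac{b^3}{3\pi}+\alpha b(\frac4{9\pi})^{1/3}\big\}\log u$ |

For $\beta<1/3$, the Airy term contributes $\{1+o(1)\}\,\alpha b(4\beta^2/\pi)^{1/3}u^{1/3-\beta}/(1/3-\beta)$.

**Proof of Theorems 3.1 and 3.2.** Parts (a)–(c) prove Theorem 3.2, and Parts (d) and (e) deduce Theorem 3.1.

We identify the strip $|\mathrm{Im}\,\zeta|<\pi/2$ with the unit disc through $z=\tanh(\zeta/2)$. The boundary points $\zeta=y\pm i\pi/2$ correspond to $z=e^{i\lambda}$ with $\pm\lambda>0$ and $\tan(|\lambda|/2)=e^{-y}$. In particular $|\lambda|\le2e^{-y}$. We write $H^p$ for the Hardy spaces of the disc.

### Part (a). The variance inequality

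Put $X(z)=\sum_{j=1}^n\xi_je^{ij\lambda_0}z^j$ and $f(\lambda)=E|X(e^{i\lambda})|^2$, with $\lambda_0$ chosen so that $f$ is largest at $0$. Then $E(\sum\xi_j)^2\le f(0)$ and $\int_{-\pi}^\pi f=2\pi\sum E\xi_j^2$. Bernstein's inequality for trigonometric polynomials gives $f\ge f(0)/2$ on $|\lambda|\le1/(2n)$. It therefore suffices to prove, for large $n$, that

$$n\int_{|\lambda|\le1/n}f\le CV(n)\int f.\tag{3.1}$$

We use the following form of the factorization argument of [8, 9]:

$$\Big|\int z^kHf\,d\lambda\Big|\le\rho(k)\int|H|f\,d\lambda,\qquad H\in H^\infty,\ k\ge1.\tag{3.2}$$

To prove it, write $H=PQ$ with $P,Q\in H^\infty$ and $|P|=|Q|=|H|^{1/2}$ on the circle. The $m$th Fourier coefficient of $z^kPX$ is a linear combination of the $\xi_j$ with $j\le m-k$. That of $\bar QX$ involves only $j\ge m$. The correlation bound extends to complex variables by rotating one of them and taking real parts. Parseval's identity and the Cauchy–Schwarz inequality now give (3.2).

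*Step 1: one test function for each lag.* Fix $u_0\ge1$ such that $W\ge1$ on $[u_0,\infty)$. Let $\varphi$ be the standard normal density, extended to $\mathbb C$. For $u\ge u_0$ put $k_u=\lceil e^u\rceil$ and

$$F_u(z)=z^{k_u}W(u)^{-1/2}\int_{\mathbb R}A\Big(\frac{w-u}{W(u)}\Big)\varphi(\zeta-w)\,dw.$$

This function belongs to $z^{k_u}H^\infty$. Its values on the two edges of the strip are conjugate, so we consider $\zeta=y+i\pi/2$.

Write $t=y-u$ and $W=W(u)$. The integral equals $\int A((t-\tau)/W)\varphi(\tau+i\pi/2)\,d\tau$. The kernel $\varphi(\tau+i\pi/2)$ has integral $1$, first moment $-i\pi/2$, and modulus $e^{\pi^2/8}\varphi(\tau)$.

Expand $A$ to first order at $t/W$, for $t\neq0$. The remainder is $O(\tau^2W^{-2}e^{|\tau|-|t|/W})$ when $|\tau|<|t|$, and is $O(|\tau|/W)$ otherwise. We obtain

$$F_u=W^{-1/2}\Big\{A(t/W)+\frac{i\pi}{2W}A'(t/W)+O\big(W^{-2}e^{-|t|/W}+W^{-1}e^{-|t|/2}\big)\Big\}.\tag{3.3}$$

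Here the factor $z^{k_u}$ has been absorbed in the error. For $t<0$ this is legitimate because both main terms vanish. For $t>0$ the integral is $O((1+t)/W)$, while $|z^{k_u}-1|\le4e^{-t}$.

*Step 2: integration over the lags.* Let $y$ be large. If $|t|>y^{2/3}$, then $W(u)\le C(y+|t|)^{1/2}\le C|t|^{3/4}$, so $|F_u|^2\le C\exp(-|t|^{1/4}/C)$. This range contributes less than any power of $1/y$ to the integrals below.

Suppose that $|t|\le y^{2/3}$. From now on in this step $r,D,W$ denote values at $y$, and $x=t/W$. By Lemma 2.2, $W(u)/W=1+O(|t|/y)$, where $|t|/y$ is both $o(1)$ and $O(|x|/W)$. Hence (3.3) and Taylor's formula give

$$F_u=W^{-1/2}\{A(x)+O(W^{-1}e^{-|x|/2})\},$$

$$\mathrm{Im}\,F_u=W^{-3/2}\{\tfrac\pi2A'(x)+O(W^{-1}e^{-|x|/2}+e^{-|t|/2})\},$$

$$r(u)-r=DWx+O(Dx^2).$$

Integrating over $u\ge u_0$, we get

$$J_0:=\int|F_u|^2du=1+O(W^{-1}),$$

$$J_1:=2\int(\mathrm{Im}\,F_u)^2du=\frac{\pi^2}{2W^2}\int A'^2+O(W^{-3}),$$

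$$J_2:=\int\{r(u)-r\}|F_u|^2du=DW\int xA^2+O(D).$$

When $y$ is bounded above, (3.3) gives $|F_u|^2\le C\exp(-\sqrt u/C)$. Thus $J_0$ is bounded on the whole circle, and $\Psi=\int_{u_0}^\infty F_u^2\,du$ belongs to $H^\infty$.

For large $y$ we have $\mathrm{Re}\,\Psi=J_0-J_1=1+O(W^{-1})$. By (2.2) and (2.4), $rJ_1+J_2=\alpha DW+O(D)$. Consequently

$$\int r(u)|F_u|^2du=r\,\mathrm{Re}\,\Psi+rJ_1+J_2=\{r_*(y)+O(D(y))\}\,\mathrm{Re}\,\Psi.\tag{3.4}$$

Since $|\arg(1-z)^{1/2}|\le\pi/4$, we can choose $a_0>0$ so that $\Psi_1=\Psi+a_0(1-z)^{1/2}$ has real part at least $1/2$ on the circle. The same then holds in the disc, so $1/\Psi_1\in H^\infty$. Any $H\in H^\infty$ can be written as

$$H=\int F_u^2\frac H{\Psi_1}\,du+a_0(1-z)^{1/2}\frac H{\Psi_1}.$$

Apply (3.2) under the integral, using $\rho(k_u)\le r(u)$, and bound the last term trivially. This gives

$$\Big|\int Hf\Big|\le\int R|H|f,\qquad R=\frac{\int r(u)|F_u|^2du+a_0|1-z|^{1/2}}{|\Psi_1|}.\tag{3.5}$$

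The function $R$ is bounded. Since $|1-z|^{1/2}=O(e^{-y/2})=O(D(y))$, (3.4) provides constants $a_1$ and $y_1\ge2$ such that

$$R\le r_*(y)+a_1D(y)\le\tfrac12\qquad(y\ge y_1-1).$$

*Step 3: the choice of $H$.* On this range put $\theta_1=\arcsin(r_*+a_1D)$. Let $\chi$ equal $1$ on $[y_1,\log n-1]$, vanish outside $[y_1-1,\log n]$, and be linear on the two remaining intervals. Then $\vartheta=(\pi/2-\theta_1)\chi$ is bounded and Lipschitz, uniformly in $n$. Take

$$H=\exp\Big\{\frac1\pi\int\vartheta(w)\{1+\tanh(\zeta-w)\}\,dw\Big\}.$$

By the Plemelj formula, $H\in H^\infty$, its boundary argument is $\pm\vartheta(y)$, and

$$\log|H|=\frac2\pi\int_{-\infty}^y\vartheta+\frac1\pi\int_0^\infty\{\vartheta(y-\tau)-\vartheta(y+\tau)\}(\coth\tau-1)\,d\tau=\frac2\pi\int_{-\infty}^y\vartheta+O(1).$$

For $y<y_1$ we have $|H|\le C$. For $y\ge y_1$ we have $\mathrm{Re}\,H\ge|H|\sin\theta_1\ge R|H|$. For $y\ge\log n$, a range which includes $|\lambda|\le1/n$, $H$ is positive and

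$$\mathrm{Re}\,H-R|H|\ge|H|/2\ge C^{-1}n/V(n).$$

By (3.5), $\int(\mathrm{Re}\,H-R|H|)f\le0$. This proves (3.1) and Theorem 3.2(i).

### Part (b). The Gaussian sequence and its mixing coefficients

The construction has two large parameters, first $L$ and then $y_0$, which are fixed in Part (c). Put

$$\theta(y)=\arcsin\{r_*(y)-LD(y)\}\quad(y>y_0),\qquad\theta(y)=0\quad(y\le y_0).$$

If $y_0$ is large in terms of $L$, then $0<\theta\le\pi/6$ and $-3D\le\theta'\le0$ on $(y_0,\infty)$. Define

$$h(z)=\exp\Big\{\frac1\pi\int\frac{\theta(w)\,dw}{1+e^{w-\zeta}}\Big\}.$$

The kernel $(1+e^{w-\zeta})^{-1}$ has positive real part, and its imaginary part has $L^1(dw)$ norm $|\mathrm{Im}\,\zeta|$. Thus $|h|\ge1$ and $|\arg h|\le\pi/12$. Since $\mathrm{Re}\,h^6\ge0$, we have $h\in H^2$. Since $1/h$ is bounded, $h$ is outer.

The even function $f=|h|^2$ on the circle satisfies

$$\log f=\frac2\pi\int\frac{\theta(w)\,dw}{1+e^{2(w-y)}}=\frac2\pi\int_{-\infty}^y\theta+O(1).$$

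Hence $f(\lambda)\asymp V(1/|\lambda|)$. Take the centered stationary Gaussian sequence with spectral density $f$. Integrating the Fejér kernel over $|\lambda|\le1/n$ shows that its partial sums have variance at least $nV(n)/C$. It remains to show that the sequence is dominated by $r$.

For Gaussian sequences, $\rho(k)$ is the largest correlation between the closed linear spans of the past and the future [12]. Since $h$ is outer, these spans have orthonormal bases $(\bar z^{\,b}/\bar h)_{b\ge0}$ and $(z^{k+a}/h)_{a\ge0}$ in $L^2(f\,d\lambda/2\pi)$. This gives the classical Hankel formula [8, 15]

$$\rho(k)=\|(d_{k+a+b})_{a,b\ge0}\|,\qquad d_j=\frac1{2\pi i}\oint\frac{\bar h}h\,z^{j-1}dz.$$

On the circle, $\bar h/h$ coincides with

$$\Phi=\exp\Big\{\frac1\pi\int\frac{\theta(w)\,dw}{\sinh(\zeta-w)}\Big\},$$

which is analytic in the strip cut along $[y_0,\infty)$. At $\zeta=y+i\eta$ with $\eta\ne0$,

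$$\log|\Phi|=\frac1\pi\int_0^\infty\{\theta(y-\tau)-\theta(y+\tau)\}\frac{\sinh\tau\cos\eta}{\sinh^2\tau+\sin^2\eta}\,d\tau.$$

The kernel lies between $0$ and $1/\sinh\tau$. The difference in braces is at most $C\tau$, and it is nonpositive if $y-\tau\le y_0$. Therefore $\Phi$ is bounded.

For $y>y_0$, the limits of $\Phi$ as $\eta\to\pm0$ have a common modulus $|\Phi(y)|$ and arguments $\mp\theta(y)$. The difference in braces is at most $C\tau D(y)$ for $\tau\le y/2$, and larger $\tau$ contribute at most $Ce^{-y/2}$. Hence $|\Phi(y)|\le1+a_2D(y)$, where $a_2$ depends only on $r$. Put $\mu(y)=|\Phi(y)|\sin\theta(y)$ for $y>y_0$, and $\mu=0$ elsewhere. Then

$$0\le\mu(y)\le r_*(y)-(L-a_2)D(y)\qquad(y>y_0).\tag{3.6}$$

Shrinking the contour onto the cut gives, for $j\ge1$,

$$d_j=\frac1\pi\int_0^1\mu\,z^{j-1}dz,\qquad z=\tanh(y/2).$$

Put $\mu_k(y)=\mu(y)\tanh^{k-1}(y/2)$. The Hankel matrix equals $B^*B$, where $B:\ell^2\to L^2(0,1)$ maps $(c_a)$ to $(\mu_k/\pi)^{1/2}\sum c_az^a$. The operator $BB^*$ has kernel $\{\mu_k(y)\mu_k(y')\}^{1/2}/\{\pi(1-zz')\}$. The unitary change of variable from $z$ to $y$ therefore yields

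$$\rho(k)=\|\mu_k^{1/2}\mathcal K\mu_k^{1/2}\|,\tag{3.7}$$

where $\mathcal K$ is convolution on $\mathbb R$ with $1/\{2\pi\cosh(y/2)\}$. Reductions of Hankel matrices to this kernel are classical; see [2, 18].

The Fourier multiplier of $\mathcal K$ is $1/\cosh\pi\xi\le(1+\pi^2\xi^2/2)^{-1}$. Hence $\rho(k)\le\sup\mu$. Moreover, with $u=\log k$, we have $\rho(k)\le r(u)$ provided that

$$\int\mu_kq^2\,dy\le r(u)\int\Big(q^2+\frac{\pi^2}2q'^2\Big)dy\tag{3.8}$$

for all real $q$ with $q,q'\in L^2(\mathbb R)$.

### Part (c). Verification of the mixing rate

We prove (3.8) for $u\ge u_1$, where $u_1$ depends on $L$ but not on $y_0$. In this part $r,D,W$ without arguments denote values at $u$. The constants $a_3,\dots,a_6$ depend only on the envelope, and we assume $L\ge a_2$.

For $y_0<y\le u$ and $k\ge2$, Lemma 2.2 and (3.6) give

$$\mu_k(y)\le Cr\exp\{C(u-y)-e^{u-y}\}.$$

So $\mu_k(y)\le r/2$ whenever $y\le u-a_3$. Put

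$$x=\frac{y-u+a_3+4}W,\qquad U(x)=\frac{r-\mu_k(y)}{DW}.$$

By (2.2), inequality (3.8) says that $\int(q'^2+Uq^2)\,dx\ge0$, with derivatives now taken in $x$. For $|y-u|\le u/2$, Lemma 2.2 gives $D(y)\ge a_4D$ with $a_4>0$, and

$$|r_*(y)-r-DW(\alpha-x)|\le a_5D(1+x^2).\tag{3.9}$$

Fix $M\ge2a_5$ so large that $W^2/M\le u/2$ for all $u\ge1$. For large $u$ we then have

$$U(x)\ge\begin{cases}W^2/\pi^2,&x\le4/W,\\[2pt] x-\alpha+W^{-1}\{a_4(L-a_2)-a_5(1+x^2)\},&0\le x\le W/M,\\[2pt] 0,&x\ge W/M.\end{cases}\tag{3.10}$$

The first line is the bound $\mu_k\le r/2$. The second follows from (3.6) and (3.9). It also holds where $y\le y_0$, because there $\mu=0$, while the right side of (3.6) is positive on $[u/2,\infty)$ for large $u$. For the third line, note that $r_*$ is eventually decreasing, and that by (3.9) it is already below $r$ at $x=2\alpha$.

On $(0,\infty)$ let $\omega_0=A'/A$. Then $\omega_0'+\omega_0^2=x-\alpha$. Since $\omega_0=1/x+O(x)$ at zero and $\omega_0\sim-\sqrt x$ at infinity,

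$$-C(1+x)\le\omega_0(x)\le1/x+C.$$

Define a bounded Lipschitz function by

$$\omega(x)=W/\pi\quad(x\le0),\qquad\omega(x)=\min\{W/\pi,\ (1-Mx/W)_+\,\omega_0(x)\}\quad(x>0).$$

We claim that $\omega'+\omega^2\le U$ almost everywhere. For large $u$, the set where $\omega=W/\pi$ lies in $x\le4/W$, and there the claim is the first line of (3.10). For $x>W/M$ it is the third line. At the remaining points,

$$\omega'+\omega^2\le\Big(1-\frac{Mx}W\Big)(x-\alpha)-\frac MW\omega_0\le x-\alpha+\frac MW\Big(a_6-\frac{x^2}2\Big).$$

Fix $L$ so that $a_4(L-a_2)\ge a_5+Ma_6$. The second line of (3.10) then proves the claim. Integration by parts gives

$$\int(q'^2+Uq^2)\,dx\ge\int(q'-\omega q)^2dx\ge0.$$

This proves (3.8) for $u\ge u_1$.

Finally, take $y_0$ so large that $\sup\mu\le r(u_1)$. Then $\rho(k)\le r(\log k)$ also holds when $\log k<u_1$. Theorem 3.2 is proved.

### Part (d). The minimax lower bound

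Rescale the sequence just constructed to have variance $\sigma^2$. Put $b_n=m_n/n$ and $J=\lfloor1/b_n\rfloor$. Fix a nonzero $C^\infty$ function $\phi$ supported in $(0,1)$, and consider

$$g_\tau(x)=a\,b_n^{s_2}\sum_{j=0}^{J-1}\tau_j\,\phi(x/b_n-j),\qquad\tau\in\{0,1\}^J.$$

These functions have Hölder constant at most $Ca$ at order $s_2$. For a small fixed $a>0$, Taylor's formula shows that they belong to $\mathcal H$, with every $S_i$ empty.

Let $e\in\mathbb R^n$ be the difference of the mean vectors for two values of $\tau$ that differ in one coordinate. Put $\hat e(\lambda)=\sum e_me^{im\lambda}$, and let $\Gamma$ be the covariance matrix of the errors. The triangle inequality and summation by parts give $|\hat e(\lambda)|\le Cab_n^{s_2}\min(m_n,1/|\lambda|)$. Theorem 3.2(ii) and Lemma 2.2 give

$$1/f(\lambda)\le C\max(1,m_n|\lambda|)^{1/3}/V(m_n).$$

By Parseval's identity and the Cauchy–Schwarz inequality,

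$$e^{T}\Gamma^{-1}e=\sup_{w\ne0}\frac{(w^Te)^2}{w^T\Gamma w}\le C\int\frac{|\hat e|^2}f\le Ca^2\,\frac{b_n^{2s_2}m_n}{V(m_n)}=Ca^2.$$

The Kullback–Leibler divergence between the two laws is half the left side. For small $a$, their total variation distance is therefore at most $1/2$. The bumps have disjoint supports, and each has squared norm $a^2b_n^{2s_2+1}\|\phi\|_2^2$. Assouad's lemma [17, Theorem 2.12] bounds the maximal risk from below by $C^{-1}Jb_n^{2s_2+1}\asymp\Delta_n$. This proves Theorem 3.1(i).

### Part (e). The risk of the estimator

Theorem 3.2(i) extends to higher moments by the doubling argument familiar from [10].

**Lemma 3.1.** *For $p=2,4,8,\dots$ and every centered sequence dominated by $r$,*

$$\Big\|\sum_{j=1}^m\xi_j\Big\|_p\le C_p\{mV(m)\}^{1/2}\max_j\|\xi_j\|_p.$$

**Proof.** Let $M_p(m)$ be the supremum of the left side over such sequences of length at most $m$ with $\|\xi_j\|_p\le1$. The case $p=2$ is Theorem 3.2(i).

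For $p\ge4$, split a sum of at most $2m$ terms into two sums $X$ and $Y$, of at most $m$ terms each, and $k$ terms between them. We have

$$|X+Y|^p\le\tfrac54(|X|^p+|Y|^p)+C_p|XY|^{p/2},$$

$$E|XY|^{p/2}\le M_{p/2}(m)^p+r(\log k)M_p(m)^p.$$

Fix $k$ with $C_p\,r(\log k)\le1/2$. Then

$$M_p(2m)\le3^{1/4}M_p(m)+CM_{p/2}(m)+k.$$

When $m$ doubles, $\{mV(m)\}^{1/2}$ grows by a factor of at least $\sqrt2>3^{1/4}$. Induction on $p$ and on dyadic $m$ completes the proof. ∎

Put $U_{ij}=\hat\beta_{ij}-\beta_{ij}$. Each component of $U_{ij}$ is a combination of at most $2n2^{-i}$ errors, all indexed by design points in $I_{ij}$, with weights $O(2^{i/2}/n)$. Lemma 3.1 gives $\||U_{ij}|\|_p\le C_p\sigma_i$. The intervals $I_{ij}$ are disjoint and each contains a design point. Hence, for fixed $i$, the sequence $(U_{ij})_j$ is itself dominated by $r$.

Let $Z_{ik}=\sum_{(ik)}|U_{ij}|^2$, $B_{ik}=\sum_{(ik)}|\beta_{ij}|^2$ and $t_i=cl\sigma_i^2$. The loss on a block is $Z_{ik}$ if the block is kept and $B_{ik}$ if it is discarded.

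If $Z_{ik}\le t_i/4$, keeping the block forces $B_{ik}>t_i/4$, and discarding it forces $B_{ik}\le9t_i/4$. In both cases the loss is at most $\frac94\min(B_{ik},t_i)$. If $Z_{ik}>t_i/4$, the triangle inequality bounds the loss by $9Z_{ik}$. Thus

$$E\|\hat g-g\|_2^2\le C(T_1+T_2+T_3+T_4),$$

where

$$T_1=\|g_n-g\|_2^2,\qquad T_2=E\|\mathrm{Proj}_{\mathcal P_{i_0}}(G-g_n)\|_2^2,$$

$$T_3=\sum_{i,k}E\{Z_{ik}I(Z_{ik}>t_i/4)\},\qquad T_4=\sum_{i,k}\min(B_{ik},t_i).$$

For either choice of $l$ in the theorem,

$$\{lV(n)/n\}^{\kappa_1}\log n=O(n^{-\kappa}),\qquad n^{-\kappa}\le\Delta_n.\tag{3.11}$$

*Bound for $T_1$.* We have $2s_1+1-\gamma=(2s_1+1)\kappa_1>\kappa$ and $2s_2>\kappa$. Lemma 2.1 gives $T_1=O(n^{-\kappa})$.

*Bound for $T_2$.* Expand in the normalized Legendre polynomials on the intervals $I_{i_0j}$. There are $Nl$ coefficients, and they obey the same variance bound as the $U_{i_0j}$. So $T_2\le ClV(n)/n=O(n^{-\kappa})$.

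*Bound for $T_3$.* We have $EZ_{ik}\le a_7l\sigma_i^2$ and $\|Z_{ik}\|_2\le Cl\sigma_i^2$, where $a_7$ depends only on $r$ and $N$. Take $c_0=16a_7$. Lemma 3.1, applied to the variables $|U_{ij}|^2-E|U_{ij}|^2$, gives

$$P(Z_{ik}>t_i/4)\le C_p\{V(l)/l\}^{p/2}.$$

If $l\asymp n^\delta$ and $p$ is large, this is $O(n^{-4})$.

Now suppose that the errors are jointly normal and $l\asymp(\log n)^2$. Theorem 3.2(i), applied to the variables $w_j\cdot U_{ij}$ for arbitrary vectors $w_j$, shows that the covariance matrix of a block has norm at most $CV(l)\sigma_i^2$. A centered normal vector $Z$ with covariance $\Gamma$ satisfies Borell's inequality $P(|Z|>E|Z|+t)\le\exp\{-t^2/(2\|\Gamma\|)\}$. Hence

$$P(Z_{ik}>t_i/4)\le\exp\{-l/(CV(l))\}=O(n^{-4}).$$

In both cases the Cauchy–Schwarz inequality gives $T_3\le Cn^{-2}\sum_{i<i_1}2^i\sigma_i^2=O(n^{-1})$.

*Bound for $T_4$.* Separate the indices in $S_i$ from the others. Lemma 2.1 and the subadditivity of $\min(\cdot,t_i)$ give

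$$T_4\le C\sum_{i<i_1}\min(2^{-2is_2},2^i\sigma_i^2)+C\sum_{i<i_1}2^{i\gamma}\min(2^{-i(2s_1+1)},l\sigma_i^2).$$

Since $\min(a,b)\le a^{1-\kappa_1}b^{\kappa_1}$, each term of the second sum is at most $(l\sigma_i^2)^{\kappa_1}$. By (3.11), that sum is $O(n^{-\kappa})$.

In the first sum, the levels with $2^i>n/m_n$ contribute $O((m_n/n)^{2s_2})=O(\Delta_n)$. At the other levels $t=n2^{-i}\ge m_n$, and Lemma 2.2 gives

$$2^i\sigma_i^2=\sigma^2V(t)/t\le\sigma^2(m_n/t)^{2/3}\Delta_n.$$

These terms also sum to $O(\Delta_n)$.

The four bounds prove Theorem 3.1(ii). ∎
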